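\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}

\title{Latent sharpness of solution sets and finite termination of black-box algorithms in monotone equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
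Weak sharpness and strong non-degeneracy are conditions on the first-order data of a problem at its solutions, and they make many algorithms terminate finitely. We determine how far such conditions can be weakened for monotone equilibrium problems in $\R^n$ with bounded solution sets. The algorithm is arbitrary, and it sees the problem through exact proximal steps, projections and local information. We prove that given first-order data, known up to translation, guarantee finite termination of some deterministic algorithm if and only if the resolvent maps a nonempty open set into the solution set. We call this property latent sharpness. For randomized algorithms the open set is replaced by a set of positive measure. We then study affine sharpness, which requires weak sharpness at only one relative interior solution. We give a method that converges on every solvable monotone problem and terminates finitely under affine sharpness, together with a projection version for Lipschitz variational inequalities. If $\kappa$ is the ratio of the initial distance to the relevant margin, the optimal deterministic number of queries is $\Theta(n\log(1+\kappa^2/n))$ under affine sharpness. Under latent sharpness it lies between $(\kappa/24)^{n-2}$ and $(1+2\kappa)^n$. These bounds hold for all $n\geq3$ and $\kappa\geq24$.

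\medskip
\noindent\textbf{Keywords} Equilibrium problems $\cdot$ Weak sharpness $\cdot$ Latent sharpness $\cdot$ Affine sharpness $\cdot$ Finite termination $\cdot$ Query complexity
\end{abstract}

\section{Introduction}

We consider the equilibrium problem $EP(\phi,S)$:
\[
\text{find}\quad \bar x\in S\quad\text{such that}\quad \phi(\bar x,y)\geq0\quad\forall y\in S,
\]
where $S\subset\R^n$ is closed and convex, and $\phi$ is a monotone bifunction that is convex in its second argument. The precise assumptions are given in Section~2. The solution set $\bar S$ is the zero set of the operator
\[
A(x)=\partial_y\phi(x,x)+N_S(x).
\]
Convex programs, monotone variational inequalities, convex--concave saddle point problems and many Nash games have this form \cite{BO,CH}. We ask under which conditions an algorithm can reach a point of $\bar S$ exactly, after finitely many steps.

Sufficient conditions have been studied for fifty years. Rockafellar \cite{R76} proved that the proximal point method terminates when $0\in\inte A(\bar x)$. Luque \cite{Lu} and Ferris \cite{Fe} allowed non-unique solutions. Burke and Mor\'e \cite{BM} and Burke and Ferris \cite{BF} obtained criteria that do not refer to a particular algorithm, under non-degeneracy and weak sharpness respectively. Marcotte and Zhu \cite{MZ} and Al-Homidan et al.\ \cite{AAN} treated variational inequalities, and Moudafi \cite{Mo} treated equilibrium problems. Wang, Zhao, Song and Hu \cite{WZSH}, whose paper is our starting point, relaxed both hypotheses to augmented weak sharpness. Their condition is a joint property of the problem and of a given feasible sequence. It leaves open on which problems an algorithm can actually generate a terminating sequence.

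A second line of work assumes an interior point instead of sharpness. Polyak \cite{Po}, Crombez \cite{Cr} and Bauschke, Wang, Wang and Xu \cite{BWWX} obtained termination by lengthening each step, as the perceptron does; see also \cite{BT}. In particular, \cite{BWWX} finds an exact zero of $A$ when $\inte\bar S\neq\emptyset$, and notes that this hypothesis and Rockafellar's are independent. Spingarn \cite{Sp} and Bauschke, Dao, Noll and Phan \cite{BDNP} proved termination of splitting methods for structured feasibility problems under Slater's condition.

Weak sharpness, Rockafellar's condition and the condition $\inte\bar S\neq\emptyset$ have one feature in common. They involve only the set $\bar S$ and the values of $A$ on it. We call these data the \emph{trace} of the problem. The trace determines the \emph{capture set}
\[
W=\{z+h\mid z\in\bar S,\ h\in A(z)\},
\]
which consists of the points from which one proximal step reaches a solution. We allow every algorithm that learns about $\phi$ and $S$ through exact proximal steps, projections and local information of any order. Our results are as follows.

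\begin{enumerate}
\item Fix a trace with $\bar S$ bounded. Some deterministic algorithm terminates on all problems having this trace, up to translation, if and only if $\inte W\neq\emptyset$. For randomized algorithms the condition is that $W$ has positive measure. Both statements also hold within convex programming (Theorem~\ref{th:main}). Thus, for bounded solution sets, $\inte W\neq\emptyset$ is the weakest translation-invariant condition on the trace that can guarantee deterministic termination. We call it \emph{latent sharpness}.

\item Suppose that $\phi(z^*,y)\geq\gamma\dist(y,\aff\bar S)$ on $S$ for one point $z^*\in\ri\bar S$ and some $\gamma>0$. We call this \emph{affine sharpness}. It is weaker than weak sharpness. For $\dim\bar S=0$ it is Rockafellar's condition, and for $\dim\bar S=n$ it is the condition of \cite{BWWX}. One simple iteration, which knows neither $\gamma$ nor $\aff\bar S$, terminates in all these cases. It has a projection version for Lipschitz variational inequalities (Theorems~\ref{th:prox} and~\ref{th:proj}).

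\item For deterministic algorithms we find the query complexity under affine sharpness up to absolute constants. Under latent sharpness alone it is exponential in the dimension, even for convex programs with a unique solution (Theorem~\ref{th:cost}). A unique solution together with a known error bound restores a dimension-free estimate, without any non-degeneracy (Theorem~\ref{th:eb}).
\end{enumerate}

The sufficiency half of the first result is an elementary search. Its substance is the necessity half, which has to defeat every algorithm while keeping an arbitrary prescribed trace. We know of no earlier necessary condition of this generality. Unlike \cite{WZSH}, we assume monotonicity throughout.

Section~2 fixes the setting. Section~3 introduces the two sharpness notions, and Section~4 gives examples that separate them. Section~5 proves the termination theorems, and Section~6 concludes.

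\section{Preliminary}

We write $B$ for the closed unit ball, and $P_C$, $T_C$, $N_C$ for the projection, tangent cone and normal cone of a closed convex set $C$. Throughout, a \emph{problem} is an $EP(\phi,S)$ with $\bar S\neq\emptyset$, where $S$ is closed and convex and $\phi:\R^n\times\R^n\to\R$ satisfies:
\begin{itemize}
\item $\phi(x,x)=0$ and $\phi(x,y)+\phi(y,x)\leq0$ for $x,y\in S$;
\item $\phi(x,\cdot)$ is convex for $x\in S$, and $\phi(\cdot,y)$ is upper semicontinuous on $S$ for $y\in\R^n$.
\end{itemize}
Put $A(x)=\emptyset$ for $x\notin S$. For $x\in S$, the sum rule gives
\begin{equation}\label{eq:A}
A(x)=\partial_y\phi(x,x)+N_S(x)=\{v\mid \phi(x,y)\geq\ip{v}{y-x}\ \ \forall y\in S\}.
\end{equation}
Hence $A$ is monotone and $\bar S=A^{-1}(0)$. The resolvent $J_\lambda=(I+\lambda A)^{-1}$, $\lambda>0$, is defined on all of $\R^n$ \cite{BO,CH}, so $A$ is maximal monotone. We write $J=J_1$.

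We use the following standard facts \cite{BC}. A monotone operator $M$ is maximal if and only if $I+M$ is onto (Minty's theorem). The resolvents of maximal monotone operators are exactly the firmly nonexpansive maps on $\R^n$, that is, the maps $J$ for which $2J-I$ is nonexpansive. A maximal monotone operator has a closed graph, closed convex values and a closed convex zero set. It has full domain if its range is bounded, and it is locally bounded if it has full domain.

\begin{example}\label{ex:cases}
A \emph{convex program} is a problem with $\phi(x,y)=f(y)-f(x)$, where $f:\R^n\to\R$ is convex. A \emph{variational inequality} has $\phi(x,y)=\ip{F(x)}{y-x}$, where $F$ is continuous and monotone. More generally, let $M$ be maximal monotone with full domain. Then
\[
\phi_M(x,y)=\max_{v\in M(x)}\ip{v}{y-x}
\]
satisfies the two conditions above, and $A=M+N_S$.
\end{example}

Following \cite[Definition 3.2]{WZSH}, $\bar S$ is \emph{weakly sharp} if there is $\alpha>0$ such that
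\begin{equation}\label{eq:ws}
\alpha B\subset\partial_y\phi(z,z)+[T_S(z)\cap N_{\bar S}(z)]^\circ
\end{equation}
for every $z\in\bar S$. Since $\partial_y\phi(z,z)$ is compact, the right side is the closure of $A(z)+T_{\bar S}(z)$.

Our notion of algorithm is a black-box model in the sense of Nemirovski and Yudin \cite{NY}.

\begin{definition}\label{def:alg}
A \emph{query} consists of a point $w\in\R^n$ and a choice of one of the maps $I$, $P_S$, $J_\lambda$ $(\lambda>0)$. The image $x$ of $w$ is the \emph{trial point}. The \emph{answer} consists of $x$, the germ of $S$ at $x$ and the germ of $\phi$ at $(x,x)$. For classes of convex programs it also contains the germ of $f$ at $x$.

A \emph{deterministic algorithm} chooses each query as an arbitrary function of the previous answers. A \emph{randomized algorithm} is a family of deterministic ones, indexed by a probability space, whose queries on each problem are random variables. An algorithm \emph{terminates} if one of its trial points lies in $\bar S$.
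\end{definition}

An answer determines $A(x)$ and all derivatives that exist at $x$. In particular it shows whether $x\in\bar S$, so a terminating algorithm can remain at the solution it has found. Any proposed output can be submitted as a query with the map $I$.

The relation $x=J_\lambda w$ means $w-x\in\lambda A(x)$, and $x=P_Sw$ means $w-x\in N_S(x)$. This gives a \emph{locality principle}: if a query has trial point $x$ on one problem, then it has the same answer on every problem whose data coincide with those of the first near $x$.

\section{Latent sharpness and affine sharpness in the equilibrium problem}

In this section we define the two notions and compare them with the classical ones.

\begin{definition}
The \emph{trace} of a problem is $\Gamma=\{(z,h)\mid z\in\bar S,\ h\in A(z)\}$. Its \emph{translates} are the sets $\Gamma+(t,0)$, $t\in\R^n$. Put
\[
W_\lambda=J_\lambda^{-1}(\bar S)=\{z+\lambda h\mid(z,h)\in\Gamma\},\qquad W_\infty=\bigcup_{\lambda>0}W_\lambda .
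\]
The closed set $W=W_1$ is the \emph{capture set}. We say that $\bar S$ is \emph{latently sharp} if $\inte W\neq\emptyset$.
\end{definition}

\begin{definition}\label{def:aff}
Let $V$ be the subspace parallel to $\aff\bar S$. We say that $\bar S$ is \emph{affinely sharp}, with \emph{margin} $\gamma>0$ at $z^*\in\bar S$, if

(a) $z^*+(\gamma B\cap V)\subset\bar S$;

(b) $\phi(z^*,y)\geq\gamma\dist(y,\aff\bar S)$ for all $y\in S$.
\end{definition}

Condition (a) holds at any $z^*\in\ri\bar S$ once $\gamma$ is small. By \eqref{eq:A}, condition (b) is equivalent to
\begin{equation}\label{eq:ball}
\gamma B\cap V^\perp\subset A(z^*).
\end{equation}

The next proposition shows that the choice $\lambda=1$ in the definition of $W$ is immaterial.

\begin{proposition}\label{pr:W}
The set $W_\infty$ is a countable union of closed sets. It is meagre if $\inte W=\emptyset$, and it is Lebesgue null if $W$ is. The trial point of a query at $w$ can lie in $\bar S$ only if $w\in W_\infty$.
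\end{proposition}

\begin{proof}
Let $(z,h)\in\Gamma$. Monotonicity gives $\ip{h}{z'-z}\leq0$ for $z'\in\bar S$. Hence
\begin{equation}\label{eq:normal}
A(z)\subset N_{\bar S}(z),\qquad P_{\bar S}(z+\lambda h)=z.
\end{equation}
The map $\Theta_\lambda=P_{\bar S}+\lambda(I-P_{\bar S})$ is Lipschitz and has the Lipschitz inverse $\Theta_{1/\lambda}$. By \eqref{eq:normal}, $W_\lambda=\Theta_\lambda(W)$. The sets $W_\lambda$ increase with $\lambda$, because $A(z)$ is convex and contains $0$. So $W_\infty=\bigcup_{m\in\mathbb N}\Theta_m(W)$, which proves the first two assertions. For the last one, note that $0\in A(z)$ implies $N_S(z)\subset A(z)$. Therefore $W$ contains both $\bar S$ and $P_S^{-1}(\bar S)$.
\end{proof}

We will use affine sharpness through the following inequality.

\begin{lemma}\label{le:two}
Let $a\in A(x)$, $b\in A(y)$ and $z^*\in\bar S$. Then
\begin{equation}\label{eq:two}
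\ip{a}{x-z^*}+\ip{b}{y-z^*}\geq\frac{\gamma}{\sqrt2}\,\big\|P_V(a+b)+P_{V^\perp}(x-y)\big\|
\end{equation}
holds with $\gamma=0$. It holds with $\gamma>0$ if $\bar S$ is affinely sharp with margin $\gamma$ at $z^*$.
\end{lemma}

\begin{proof}
The case $\gamma=0$ is monotonicity. Otherwise compare $(x,a)$ with the graph points $(z^*+d,0)$, $d\in\gamma B\cap V$, and $(z^*,h)$, $h\in\gamma B\cap V^\perp$. This gives
\[
\ip{a}{x-z^*}\geq\gamma\max\{\|P_Va\|,\ \|P_{V^\perp}(x-z^*)\|\},
\]
and likewise for $(y,b)$. By the triangle inequality, the left side of \eqref{eq:two} is at least $\gamma\|P_V(a+b)\|$ and at least $\gamma\|P_{V^\perp}(x-y)\|$. These two vectors are orthogonal, and \eqref{eq:two} follows.
\end{proof}

An algorithm does not know $V$. But $V$ disappears from \eqref{eq:two} when $a+b=x-y$, and two proximal steps separated by a reflection achieve this.

\begin{proposition}\label{pr:cut}
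For $w\in\R^n$ let
\begin{equation}\label{eq:g}
x=Jw,\qquad y=J(2x-w),\qquad g(w)=x-y .
\end{equation}
Then $g$ is firmly nonexpansive and vanishes on $\bar S$. If $g(w)=0$, then $x\in\bar S$. If $\bar S$ is affinely sharp with margin $\gamma$ at $z^*$, then
\begin{equation}\label{eq:cut}
\ip{g(w)}{w-z^*}\geq\|g(w)\|^2+\frac{\gamma}{\sqrt2}\|g(w)\|\qquad\forall w\in\R^n .
\end{equation}
\end{proposition}

\begin{proof}
With the nonexpansive map $R=2J-I$ we have $g=\frac12(I-R\circ R)$. This proves the first assertion. Put $a=w-x\in A(x)$ and $b=2x-w-y\in A(y)$, so that $a+b=x-y=g(w)$. If $g(w)=0$, then the convex set $A(x)$ contains $a$ and $-a$, and hence $0$. Finally,
\[
\ip{a}{x-z^*}+\ip{b}{y-z^*}=\ip{a}{x-y}+\ip{a+b}{y-z^*}=\ip{g(w)}{w-z^*}-\|g(w)\|^2 .
\]
So \eqref{eq:cut} is \eqref{eq:two}.
\end{proof}

\begin{proposition}\label{pr:rel}
The following statements are equivalent:

(i) $\bar S$ is affinely sharp;

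(ii) the inclusion \eqref{eq:ws} holds for some $\alpha>0$ at some point of $\ri\bar S$;

(iii) $\bar S\cap\inte W\neq\emptyset$.

\noindent In particular, weak sharpness implies affine sharpness, which implies latent sharpness.
\end{proposition}

\begin{proof}
Let $z\in\ri\bar S$. Then $T_{\bar S}(z)=V$, and $A(z)\subset V^\perp$ by \eqref{eq:normal}. So \eqref{eq:ws} at $z$ says that $\alpha B\cap V^\perp\subset A(z)$. In view of \eqref{eq:ball}, (i) and (ii) are equivalent.

If (i) holds and $\|w-z^*\|\leq\gamma/\sqrt2$, then \eqref{eq:cut} forces $g(w)=0$, so $w\in W$. This gives (iii). If (iii) holds, choose $z^*\in\ri\bar S\cap\inte W$. For small $h\in V^\perp$, \eqref{eq:normal} gives $J(z^*+h)=P_{\bar S}(z^*+h)=z^*$. Hence $h\in A(z^*)$, and (i) follows.
\end{proof}

\begin{remark}
Let $\bar S=\{z\}$. Then $W=z+A(z)$. Affine sharpness means $0\in\inte A(z)$, and latent sharpness means $\inte A(z)\neq\emptyset$. If $\phi(z,\cdot)$ is differentiable, the first condition is strong non-degeneracy. The second says only that $\inte N_S(z)\neq\emptyset$, wherever $-\nabla_y\phi(z,z)$ lies in this cone.
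\end{remark}

\section{Some examples}

The first three examples show that neither of the last two implications in Proposition~\ref{pr:rel} can be reversed.

\begin{example}
Let $C\subset\R^m$ be a compact convex set with nonempty interior. Minimize
\[
f(s,t)=\tfrac12\dist^2(s,C)+t\quad\text{over}\quad S=\R^m\times\R_+ .
\]
Then $\bar S=C\times\{0\}$, and $f(s,t)\geq t=\dist((s,t),\aff\bar S)$ on $S$. So $\bar S$ is affinely sharp. It has empty interior and is not weakly sharp. A proximal step divides $\dist(s,C)$ by $1+\lambda$. Hence the proximal point method never terminates from $s\notin C$, whatever its step sizes.
\end{example}

\begin{example}
Let $c=(c_1,\dots,c_m)$ have convex differentiable components on $\R^d$, and suppose $c(s^*)<0$. Consider the saddle point problem for $\ip{y}{c(s)}$ on $\R^d\times\R^m_+$, that is,
\[
\phi((s,y),(s',y'))=\ip{y}{c(s')}-\ip{y'}{c(s)} .
\]
Here $\bar S=\{s\mid c(s)\leq0\}\times\{0\}$. Since $\phi((s^*,0),(s',y'))\geq\min_i|c_i(s^*)|\,\|y'\|$ on $S$, the solution set is affinely sharp. If $c_i(s)=0$ at a solution $z=(s,0)$, then the direction $(0,e_i)$ lies in $T_S(z)\cap N_{\bar S}(z)$ and is orthogonal to $\nabla_y\phi(z,z)$. So \eqref{eq:ws} fails at $z$.
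\end{example}

\begin{example}\label{ex:nash}
Two players choose $x_1,x_2\geq0$ and have costs $\frac12x_1^2+x_1x_2$ and $\frac12x_2^2-x_1x_2$. The Nash bifunction is
\[
\phi(x,y)=\tfrac12(\|y\|^2-\|x\|^2)+y_1x_2-x_1y_2 .
\]
The operator $A$ is strongly monotone, $\bar S=\{0\}$, and $W_\lambda=-\R^2_+$ for every $\lambda$. So $\bar S$ is latently sharp but not affinely sharp. Since $W_\lambda\cap S=\{0\}$, the proximal point method terminates from no other feasible point.
\end{example}

The last example separates the two conditions in Theorem~\ref{th:main}.

\begin{example}\label{ex:cantor}
Let $K$ be a closed nowhere dense subset of the unit circle with positive length. Let $Z=\{(s,0)\in\R^2\times\R\mid\|s\|\leq1\}$, and minimize
\[
f(s,t)=\max\Big\{0,\ \max_{u\in K}\ip{u}{s}-1+|t|\Big\}+\dist^2((s,t),Z)
\]
over $\R^3$. Then $\bar S=Z$. For $u\in K$, the set $\partial f(u,0)$ is the triangle with vertices $0$ and $(u,\pm1)$. At the other points of $Z$ we have $\partial f=\{0\}$. Thus
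\[
W=Z\cup\{((1+a)u,b)\mid u\in K,\ |b|\leq a\leq1\}.
\]
This set has empty interior and positive measure.
\end{example}

\section{Finite termination of algorithms}

We first characterize the traces that allow finite termination. We then give methods for affinely sharp problems and determine the number of queries that is needed.

\subsection{A necessary and sufficient condition}

\begin{theorem}\label{th:main}
Let $EP(\phi,S)$ have a bounded solution set, trace $\Gamma$ and capture set $W$. Let $\mathcal C$ be the class of all problems whose trace is a translate of $\Gamma$.

(i) Some deterministic algorithm terminates on every problem in $\mathcal C$ if and only if $\inte W\neq\emptyset$.

(ii) Some randomized algorithm terminates almost surely on every problem in $\mathcal C$ if and only if $W$ has positive Lebesgue measure. If $W$ is null, then for every randomized algorithm and every $\varepsilon\in(0,1)$ there is a problem in $\mathcal C$ on which the probability of termination is at most $\varepsilon$.

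If $EP(\phi,S)$ is a convex program, then (i) and (ii) remain true when $\mathcal C$ is restricted to convex programs.
\end{theorem}

To prove necessity, we move the solution set slightly before each query, while keeping the trace and all earlier answers. This is possible when the monotonicity inequalities between the trace and the rest of the graph are strict. Two lemmas provide this strictness.

In this subsection $Z=\bar S$ is compact and $Z_t=Z+t$. Choose finitely many points $y_i$ whose convex hull contains $Z+B$. By upper semicontinuity, $\rho=\max_i\max_{z\in Z}\phi(z,y_i)$ is finite. By convexity $\phi(z,\cdot)\leq\rho$ on $z+B$, so $\partial_y\phi(z,z)\subset\rho B$ for $z\in Z$. Therefore
\begin{equation}\label{eq:split}
A(z)=(A(z)\cap\rho B)+N_S(z)\qquad\forall z\in Z .
\end{equation}
Define the compact sets $\Delta=\{(z,h)\in\Gamma\mid\|h\|\leq\rho\}$ and $\Delta_t=\Delta+(t,0)$.

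For $p=(x,v)$ and $q=(y,u)$ write $[p,q]=\ip{x-y}{v-u}$. For a convex combination $\bar q=\sum_i\mu_iq_i$, expanding both sides gives
\begin{equation}\label{eq:id}
\sum_i\mu_i[p,q_i]=[p,\bar q]+\frac12\sum_{i,j}\mu_i\mu_j[q_i,q_j].
\end{equation}

We call a maximal monotone operator $M$ with full domain \emph{$t$-strict} if $\Delta_t\subset\gph M$ and
\[
[p,q]>0\qquad\forall p\in\gph M\setminus\Delta_t,\quad\forall q\in\Delta_t .
\]
Since $Z_t\times\{0\}\subset\Delta_t$, the part of $\gph M$ that lies over $Z_t$ is then exactly $\Delta_t$.

The proof of the next lemma examines the equality case in the classical extension argument of Kirszbraun and Minty \cite{Mi}. It then averages countably many extensions, a device used for Lipschitz maps in \cite{GK}.

\begin{lemma}\label{le:ext}
Let $P\subset\R^n\times\R^n$ be a compact monotone set, possibly empty, such that $[p,q]>0$ for all $p\in P$ and $q\in\Delta_t$. Then $P$ is contained in the graph of a $t$-strict operator.
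\end{lemma}

\begin{proof}
We may take $t=0$. The set $G=P\cup\Delta$ is compact and monotone. Let $U=\{z+h\mid(z,h)\in\Delta\}$ and fix $w\notin U$. We first find $p=(x,w-x)$ such that
\begin{equation}\label{eq:one}
[p,q]\geq0\quad\forall q\in P,\qquad [p,q]>0\quad\forall q\in\Delta .
\end{equation}
The function $m(x)=\min_{q\in G}[(x,w-x),q]$ is strongly concave. Let $x$ be its maximizer and put $p=(x,w-x)$. If $m(x)>0$, then \eqref{eq:one} holds.

Suppose $m(x)\leq0$. The gradient of the term with $q=(y,u)$ is $w+y-u-2x$. By optimality, some convex combination of the gradients of the active terms vanishes. So there are $q_i\in G$ with $[p,q_i]=m(x)$, and weights $\mu_i>0$ with sum $1$, such that $\bar q=\sum_i\mu_iq_i=(\bar y,\bar u)$ satisfies $2x=w+\bar y-\bar u$. Both components of $p-\bar q$ then equal $\frac12(w-\bar y-\bar u)$. By \eqref{eq:id},
\[
0\geq m(x)=\frac14\|w-\bar y-\bar u\|^2+\frac12\sum_{i,j}\mu_i\mu_j[q_i,q_j].
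\]
All terms on the right are nonnegative. Hence $m(x)=0$, $p=\bar q$, and $[q_i,q_j]=0$ for all $i,j$. Using \eqref{eq:id} again, we get
\begin{equation}\label{eq:flat}
[p,q]=\sum_i\mu_i[q_i,q]\qquad\text{for every }q .
\end{equation}
By the hypothesis on $P$, the points $q_i$ lie all in $\Delta$ or all in $P$. In the first case \eqref{eq:flat} gives $[p,q]\geq0$ for all $q\in\gph A$, so $p\in\gph A$ by maximality. Also $p\in Z\times\rho B$ by convexity. Thus $p\in\Delta$ and $w\in U$, a contradiction. So all $q_i$ lie in $P$, and \eqref{eq:one} follows from $m(x)=0$ and \eqref{eq:flat}.

The compact monotone set $G\cup\{p\}$ has a maximal monotone extension with bounded range. Indeed, let $M_0$ be any maximal monotone extension, and let $C$ be a closed ball whose interior contains the second components of $G\cup\{p\}$. By the sum theorem for maximal monotone operators \cite{BC}, $(M_0^{-1}+N_C)^{-1}$ is such an extension. Let $K_w$ be its resolvent.

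The function
\[
\beta(w',x)=\min_{q\in\Delta}[(x,w'-x),q]
\]
is continuous, and it is concave in $x$. We have $\beta(w',K_ww')\geq0$ for all $w'$. By \eqref{eq:one}, the inequality is strict on a neighbourhood of $w$. Countably many such neighbourhoods cover $\R^n\setminus U$; let $K_1,K_2,\dots$ be the corresponding resolvents. Choose $\theta_j>0$ with $\sum_j\theta_j=1$ and $\sum_j\theta_j\sup_{w'}\|w'-K_jw'\|<\infty$, and put $K=\sum_j\theta_jK_j$.

The map $K$ is firmly nonexpansive, $I-K$ is bounded, and $K(y+u)=y$ for $(y,u)\in G$. So $M=K^{-1}-I$ is maximal monotone with bounded range, hence with full domain, and $G\subset\gph M$. Let $(x,v)\in\gph M$ and $w'=x+v$, so that $x=Kw'$. If $w'\in U$, then $(x,v)\in\Delta$. If $w'\notin U$, then concavity gives
\[
\beta(w',x)\geq\sum_j\theta_j\beta(w',K_jw')>0 .
\]
Thus $M$ is $0$-strict.
\end{proof}

We need a parallel notion for functions. Let $\psi:\R^n\to\R$ be convex and put $\psi_t=\psi(\cdot-t)$. A \emph{tangent} of a convex function $\Psi$ at $x$ is an affine minorant that agrees with $\Psi$ at $x$. We call a convex function $\Psi:\R^n\to\R$ \emph{$t$-strict over $\psi$} if
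\begin{itemize}
\item $\Psi=\psi_t$ and $\partial\Psi=\partial\psi_t$ on $Z_t$, while $\Psi>\psi_t$ outside $Z_t$;
\item every tangent of $\Psi$ at a point outside $Z_t$ is strictly less than $\psi_t$ on $Z_t$.
\end{itemize}
For $\eta>0$, the function $\psi_{t,\eta}=\psi_t+\eta\dist^2(\cdot,Z_t)$ is an example. This is because the tangent of $\dist^2(\cdot,Z_t)$ at $x$ is at most $-\dist^2(x,Z_t)$ on $Z_t$.

\begin{lemma}\label{le:move}
Let $C$ be a nonempty compact set disjoint from $Z_t$.

(i) If $M$ is $t$-strict, then for every $t'$ close enough to $t$ there is a $t'$-strict operator that equals $M$ near $C$.

(ii) If $\Psi$ is $t$-strict over $\psi$, then for every $t'$ close enough to $t$ there is a function that is $t'$-strict over $\psi$ and equals $\Psi$ near $C$.
\end{lemma}

\begin{proof}
Let $C'$ be a compact neighbourhood of $C$ that is disjoint from $Z_t$.

(i) The set $P=\gph M\cap(C'\times\R^n)$ is compact, and $[p,q]>0$ on $P\times\Delta_t$. By compactness the same holds on $P\times\Delta_{t'}$ for $t'$ near $t$. Lemma~\ref{le:ext} gives a $t'$-strict operator $M'$ with $M'(x)\supset M(x)$ on $C'$.

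Let $x\in\inte C'$, $v\in M'(x)$ and $d\in\R^n$. For small $s>0$ choose $u_s\in M(x+sd)\subset M'(x+sd)$. Then $\ip{u_s-v}{d}\geq0$. A cluster point $u\in M(x)$ of $u_s$ as $s\downarrow0$ satisfies $\ip{u}{d}\geq\ip{v}{d}$. Since $d$ is arbitrary and $M(x)$ is closed and convex, $v\in M(x)$. So $M'=M$ on $\inte C'$.

(ii) The tangents of $\Psi$ at the points of $C'$ form a compact family of affine functions. Let $\ell$ be their maximum. Then $\ell=\Psi>\psi_t$ on $C'$, and $\ell<\psi_t$ on $Z_t$. For $t'$ near $t$ and small $\eta$, we still have $\ell>\psi_{t',\eta}$ on $C'$ and $\ell<\psi_{t'}$ on $Z_{t'}$.

Put $\Psi'=\max\{\ell,\psi_{t',\eta}\}$. It equals $\Psi$ on $C'$, equals $\psi_{t',\eta}$ near $Z_{t'}$, and exceeds $\psi_{t'}$ outside $Z_{t'}$. A tangent of $\Psi'$ at $x\notin Z_{t'}$ is a convex combination of members of the family and of a tangent of $\psi_{t',\eta}$ at $x$. Each of these is strictly less than $\psi_{t'}$ on $Z_{t'}$.
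\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The capture set of a problem in $\mathcal C$ is a translate of $W$. If $\inte W\neq\emptyset$, query $J$ along a dense sequence. If $W$ has positive measure, query $J$ at independent standard Gaussian points. This proves sufficiency.

For necessity, fix an algorithm and $\varepsilon\in(0,1)$. Assume either that the algorithm is deterministic and $\inte W=\emptyset$, or that it is randomized and $W$ is null. In the first case we use a one-point probability space. We construct a problem in $\mathcal C$ on which the algorithm fails to terminate with probability at least $1-\varepsilon$.

We may assume $\inte S\neq\emptyset$. Indeed, translate so that $L=\aff S$ is a subspace. By \eqref{eq:A}, the values of $A$ and the set $W$ arise from those of the problem restricted to $L$ by adding $L^\perp$. Any problem on $L$ extends to $\R^n$ through $\phi(P_Lx,P_Ly)$, and a query at $w$ is simulated by a query at $P_Lw$. So it is enough to work in $L$.

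\medskip
\emph{Step 1: models.} Define the finite convex function
\[
c(x)=\max\big(\{-1\}\cup\{\ip{\nu}{x-z}\mid z\in Z,\ \nu\in N_S(z),\ \|\nu\|=1\}\big).
\]
Then $c\leq0$ on $S$ and $c<0$ on $\inte S$. If $z\in Z$ is a boundary point of $S$, then $c(z)=0$, $0\notin\partial c(z)$ and $\R_+\partial c(z)=N_S(z)$. Let $\Psi$ be any finite convex function with the same values and subdifferentials as $c(\cdot-t)$ on $Z_t$. The formula for normals to a level set \cite[Corollary 23.7.1]{R70} shows that $S'=\{\Psi\leq0\}$ satisfies
\begin{equation}\label{eq:cones}
Z_t\subset S',\qquad N_{S'}(z+t)=N_S(z)\quad\forall z\in Z .
\end{equation}

A \emph{model at $t$} is a pair $(M,\Psi)$, where $M$ is $t$-strict and $\Psi$ is $t$-strict over $c$. It defines the problem $EP(\phi_M,S')$. In the convex programming version, a model is a pair $(\Phi,\Psi)$, where $\Phi$ is $t$-strict over $f$. It defines the problem of minimizing $\Phi$ over $S'$, and we put $M=\partial\Phi$. Models exist, by Lemma~\ref{le:ext} with $P=\emptyset$ and by the example $\psi_{t,\eta}$.

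By \eqref{eq:split} and \eqref{eq:cones}, in both versions the operator $M+N_{S'}$ has the value $A(z)$ at $z+t$, for each $z\in Z$. Let $x\in S'\setminus Z_t$ and $z\in Z$. In the first version, strictness with $q=(z+t,0)$ gives $\phi_M(x,z+t)<0$. In the second, $x-t\in z+T_S(z)$ by \eqref{eq:cones}, and $z$ minimizes $f$ over this set. Hence $\Phi(x)>f(x-t)\geq f(z)=\Phi(z+t)$. In both versions $x$ is not a solution. So a model at $t$ has solution set $Z_t$ and trace $\Gamma+(t,0)$.

We call $M$ and $\partial\Psi$ the two \emph{components} of the model. The graph of a component $T$ over $Z_t$ is $D+(t,0)$, where $D$ is $\Delta$, or the graph of $\partial f$ or of $\partial c$ over $Z$. This compact set does not depend on the model. Put $\Sigma_D=\{z+h\mid(z,h)\in D\}$. Then
\begin{equation}\label{eq:miss}
(I+T)^{-1}w\notin Z_t\qquad\text{whenever }w-t\notin\Sigma_D .
\end{equation}

\medskip
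\emph{Step 2: induction.} Let $C(t,r)=\{x\in rB\mid\dist(x,Z_t)\geq1/r\}$. Every compact set disjoint from $Z_t$ lies in $\inte C(t,r)$ for all large $r$. We construct models $\mathcal M_k$ at points $t_k$, increasing numbers $r_k\geq k+1$, sets $C_k=C(t_k,r_k)$, and decreasing events $E_k$ of probability greater than $1-\varepsilon$, such that:

(a) $\|t_{k+1}-t_k\|\leq2^{-k-2}/r_k$, $C_k\subset\inte C_{k+1}$, and $\mathcal M_{k+1}=\mathcal M_k$ near $C_k$;

(b) on $E_k$, the first $k$ trial points on $\mathcal M_k$ lie in $C_k$;

(c) for $k\geq1$ and each component $T$ of $\mathcal M_k$, we have $(I+T)^{-1}w\in C_k$ whenever $\|w\|\leq k$ and $\dist(w-t_k,\Sigma_D)\geq1/k$.

Start with any model at $t_0=0$, with $r_0\geq1$ so large that $C_0\neq\emptyset$, and with the sure event $E_0$. Given stage $k$, let $w$ be the point of query $k+1$ on $\mathcal M_k$. There are points $t'$ arbitrarily close to $t_k$ such that
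\begin{equation}\label{eq:avoid}
w-t'\notin W_\infty\quad\text{almost surely.}
\end{equation}
In the deterministic case this holds because $W_\infty$ is meagre. In the randomized case $W_\infty$ is a null Borel set, and Fubini's theorem gives \eqref{eq:avoid} for almost every $t'$.

Choose such a point $t_{k+1}$ so close to $t_k$ that the bound in (a) holds and Lemma~\ref{le:move} applies with $C=C_k$. The lemma gives a model $\mathcal M_{k+1}$ at $t_{k+1}$ that equals $\mathcal M_k$ near $C_k$. On $E_k$, the locality principle shows that the first $k$ answers are unchanged, and hence so is query $k+1$. By \eqref{eq:avoid} and Proposition~\ref{pr:W}, its trial point $x^{k+1}$ on $\mathcal M_{k+1}$ lies outside $Z_{t_{k+1}}$ almost surely on $E_k$.

Now take $r_{k+1}$ large. Then $C_k\subset\inte C_{k+1}$, since $C_k$ is disjoint from $Z_{t_{k+1}}$. Condition (c) holds by \eqref{eq:miss} and compactness. The event $E_{k+1}=E_k\cap\{x^{k+1}\in C_{k+1}\}$ still has probability greater than $1-\varepsilon$. This completes the induction.

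\medskip
\emph{Step 3: the limit.} By (a), $t_k$ converges to some $t$ with $\|t-t_k\|\leq1/(2r_k)$. So each $C_k$ is disjoint from $Z_t$, and $\bigcup_kC_k=\R^n\setminus Z_t$.

Fix one of the two components, and let $T_k$ be this component of $\mathcal M_k$. Define $T=T_k$ on $C_k$, and let the graph of $T$ over $Z_t$ be $D+(t,0)$. By (a), $T$ is well defined and has full domain. Each point of $\gph T$ is the limit of a sequence of points of $\gph T_k$, so $T$ is monotone. The range of $I+T$ contains $\Sigma_D+t$ by definition. Every other $w$ satisfies the hypothesis of (c) for large $k$, so it also lies in this range. By Minty's theorem $T$ is maximal monotone.

The functions $\Psi_k$ are eventually constant in $k$ at each point outside $Z_t$. These points are dense, because $Z\subset W$ has empty interior. Hence $\Psi_k$ converges locally uniformly to a finite convex function $\Psi$ \cite[Theorem 10.8]{R70}, and $\Psi=c(\cdot-t)$ on $Z_t$. Passing to the limit in the subgradient inequalities shows that $\partial\Psi$ extends the corresponding operator $T$. By maximality $\partial\Psi=T$. The same argument applies to $\Phi_k$ in the convex programming version.

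We obtain a limit problem, which equals $\mathcal M_k$ near $C_k$ for every $k$. In particular it has no solution outside $Z_t$. By \eqref{eq:split} and \eqref{eq:cones}, its operator has the value $A(z)$ at $z+t$ for $z\in Z$. So its trace is $\Gamma+(t,0)$, and it belongs to $\mathcal C$. The event $\bigcap_kE_k$ has probability at least $1-\varepsilon$. On this event, (b) and the locality principle show that all trial points lie in $\bigcup_kC_k$, so none of them is a solution.
\end{proof}

\begin{corollary}
Let (Q) be a property of traces that is invariant under translation. Suppose that some deterministic algorithm terminates on all problems whose trace has (Q). Then every such problem with a bounded solution set is latently sharp. Conversely, one deterministic algorithm terminates on all latently sharp problems in $\R^n$.
\end{corollary}

Example~\ref{ex:cantor} gives a second consequence.

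\begin{corollary}
There is a class of convex programs in $\R^3$ on all of which one randomized algorithm terminates almost surely, while no deterministic algorithm terminates on all of them.
\end{corollary}

\begin{remark}
In Theorem~\ref{th:main} the algorithm may know $\Gamma$. However, it sees both $\phi$ and $S$ only through queries, and the problems constructed in the proof need not be smooth. So the theorem does not conflict with finite methods for linear or quadratic programs, which use structure away from the solution set.
\end{remark}

\subsection{Two methods for affinely sharp problems}

Under affine sharpness no search is needed. Fix numbers $\tau_k>0$ with
\begin{equation}\label{eq:tau}
\sum_k\tau_k=\infty,\qquad\sum_k\tau_k^2<\infty .
\end{equation}
The first method applies the lengthened step of \cite{Po,Cr,BWWX} to the map $g$ of \eqref{eq:g}, instead of to $I-J$. The point is that the zero set of $g$ has nonempty interior by \eqref{eq:cut}, even when $\bar S$ does not.

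\begin{theorem}\label{th:prox}
Choose any $w^0$. Let $x^k=Jw^k$ and $g^k=x^k-J(2x^k-w^k)$. Stop if $g^k=0$. Otherwise put
\[
w^{k+1}=w^k-g^k-\tau_k\frac{g^k}{\|g^k\|}.
\]

(i) On every problem, either the method stops with $x^k\in\bar S$, or the feasible sequence $\{x^k\}$ converges to a point of $\bar S$.

(ii) If $\bar S$ is affinely sharp, then the method stops.

(iii) Let the margin be $\gamma$ at $z^*$, and use $\tau_k\equiv\gamma/\sqrt2$ instead of \eqref{eq:tau}. Then the method stops after at most $2\|w^0-z^*\|^2/\gamma^2$ updates.
\end{theorem}

\begin{proof}
If $g^k=0$, then $x^k\in\bar S$ by Proposition~\ref{pr:cut}. Suppose that the method does not stop, and let $\bar w$ be a zero of $g$. Firm nonexpansiveness gives $\ip{g^k}{w^k-\bar w}\geq\|g^k\|^2$. Hence
\[
\|w^{k+1}-\bar w\|^2\leq\|w^k-\bar w\|^2-\|g^k\|^2+\tau_k^2 .
\]
So $g^k\to0$, and $\|w^k-\bar w\|$ converges for every zero $\bar w$. A cluster point of $\{w^k\}$ is a zero of $g$, and is therefore the limit of the sequence. Its image under $J$ lies in $\bar S$, which proves (i).

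Under affine sharpness, \eqref{eq:cut} shows that each update satisfies
\begin{align*}
\|w^{k+1}-z^*\|^2&\leq\|w^k-z^*\|^2-(\|g^k\|+\tau_k)(\|g^k\|+\sqrt2\gamma-\tau_k)\\
&\leq\|w^k-z^*\|^2-\sqrt2\gamma\tau_k+\tau_k^2 .
\end{align*}
Summing over $k$ proves (ii) and (iii).
\end{proof}

For variational inequalities the proximal steps can be replaced by projections. Multiplying $F$ by a positive number changes neither $\bar S$ nor the validity of affine sharpness. So the value $1/4$ below is only a normalization.

\begin{theorem}\label{th:proj}
Let $\phi(x,y)=\ip{F(x)}{y-x}$, where $F$ is monotone and $\frac14$-Lipschitz on $\R^n$. Choose any $w^0$. Given $w=w^k$, compute
\[
x=P_S(w-F(w)),\qquad a=w-x+F(x)-F(w),\qquad y=P_S(x-a-F(x)),
\]
and put $x^k=x$. Stop if $y=x$. Otherwise $w\neq x$, and we put
\[
w^{k+1}=w-\tau_k\left(\frac{a}{\|w-x\|}+\frac{x-y+F(y)-F(x)}{\|x-y\|}\right).
\]
Then (i) and (ii) of Theorem~\ref{th:prox} hold for this method. If the margin is $\gamma$ at $z^*$ and $\tau_k\equiv2\gamma/25$ is used instead of \eqref{eq:tau}, then it stops after at most $25\|w^0-z^*\|^2/\gamma^2$ updates.
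\end{theorem}

\begin{proof}
Put $p=w-x$, $d=x-y$, $e=d+F(y)-F(x)$ and $b=e-a$. The two projections give $a\in A(x)$ and $b\in A(y)$. If $d=0$, then $\pm a\in A(x)$, so $x\in\bar S$. If $p=0$, then $a=0$ and $d=0$.

Assume $d\neq0$ and let $u=a/\|p\|+e/\|d\|$. We have $\|a-p\|\leq\frac14\|p\|$ and $\|e-d\|\leq\frac14\|d\|$, so $\|u\|\leq\frac52$. Let $z^*$ and $\gamma\geq0$ be as in Lemma~\ref{le:two}, and let $m$ be the left side of \eqref{eq:two}. Then
\[
m\geq\frac{\gamma}{\sqrt2}\|d+P_V(e-d)\|\geq\frac{3\gamma}{4\sqrt2}\|d\|\geq\frac\gamma2\|d\| .
\]
Since $m=\ip{a}{d}+\ip{e}{y-z^*}$, $w=y+d+p$ and $\ip{e}{d}\geq0$, we obtain
\[
\ip{e}{w-z^*}=m+\ip{e}{d}+\ip{e-d}{p}-\ip{a-p}{d}\geq\frac\gamma2\|d\|-\frac12\|p\|\|d\| .
\]
Monotonicity gives $\ip{a}{w-z^*}\geq\ip{a}{p}\geq\frac34\|p\|^2$. Therefore $\ip{u}{w-z^*}\geq\frac\gamma2+\frac14\|p\|$, and
\[
\|w^{k+1}-z^*\|^2\leq\|w^k-z^*\|^2-\gamma\tau_k-\frac{\tau_k}{2}\|w^k-x^k\|+\frac{25}{4}\tau_k^2 .
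\]
For $\gamma>0$, summation proves both termination statements.

With $\gamma=0$ the inequality holds for every $z^*\in\bar S$. If the method does not stop, then each $\|w^k-z^*\|$ converges and $\liminf_k\|w^k-x^k\|=0$. So some cluster point $\bar w$ satisfies $\bar w=P_S(\bar w-F(\bar w))$, that is, $\bar w\in\bar S$. It follows that $w^k\to\bar w$ and $x^k\to\bar w$.
\end{proof}

\subsection{The number of queries}

Replacing $A$ by $cA(\cdot/c)$, $c>0$, scales all margins and distances by $c$ and does not affect the number of queries. So we normalize the margin to $1$. Let $\mathcal A(n,\kappa)$ be the class of problems in $\R^n$ that are affinely sharp with margin $1$ at some point of $\kappa B$. Let $\mathcal L(n,\kappa)$ be the class of problems whose capture set contains a closed unit ball centred in $\kappa B$. For a class $\mathcal C$, let $N(\mathcal C)$ be the least worst-case number of queries that a deterministic algorithm needs in order to terminate.

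\begin{theorem}\label{th:cost}
(i) For $n\geq1$ and $\kappa\geq3$,
\[
\frac{n}{18}\log\Big(1+\frac{\kappa^2}{n}\Big)\leq N(\mathcal A(n,\kappa))\leq2+6n\log\Big(1+\frac{8\kappa^2}{n}\Big).
\]

(ii) For $n\geq3$ and $\kappa\geq24$,
\[
(\kappa/24)^{n-2}\leq N(\mathcal L(n,\kappa))\leq(1+2\kappa)^n .
\]
Both lower bounds hold already for unconstrained convex programs. In (ii) these may be taken to have a unique solution.
\end{theorem}

The lower bound in (i) adapts the classical subdivision of a box \cite{NY}. The following lemma extends it to proximal queries with arbitrary $\lambda$.

\begin{lemma}\label{le:raise}
Let $f\geq0$ be a finite convex function on $S=\R^n$, and let $Q\subset\{f=0\}$ be nonempty, closed and convex. Suppose that $f>0$ at the first $k$ trial points of a deterministic algorithm, and that the next trial point $x$ is not in $Q$. Then, for small $\eta>0$, the function $f_\eta=\max\{f,\eta\dist(\cdot,Q)\}$ has zero set $Q$ and is positive at the first $k+1$ trial points of the algorithm run on $f_\eta$.
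\end{lemma}

\begin{proof}
For small $\eta$ we have $f_\eta=f$ near the first $k$ trial points. So query $k+1$ is unchanged. Let $x_\eta$ be its new trial point. If the query uses $I=P_S$, then $x_\eta=x$. If it uses $J_\lambda$ at $w$, put $q=\|\cdot-w\|^2/(2\lambda)$. Strong convexity gives
\[
\frac{\|x_\eta-x\|^2}{2\lambda}\leq(f+q)(x_\eta)-(f+q)(x)\leq(f_\eta+q)(x)-(f+q)(x)\leq\eta\dist(x,Q).
\]
In both cases $x_\eta\notin Q$ for small $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cost}]
\emph{Upper bound in (i).} We use a centre-of-gravity method with Gaussian weight, and two known facts. A half-space that contains the centroid of a log-concave probability density has probability at least $\exp(-1)$ \cite[Lemma 5.12]{LV}. The centred Gaussian measure of a finite intersection of symmetric slabs is at least the product of their measures \cite{Si}. Our use of the second fact follows \cite{BP}.

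Let $\mu_\sigma$ be the centred Gaussian measure with covariance $\sigma^2I$. Put $s^2=1/8$, $r=8\kappa^2/n$ and $\sigma^2=s^2(1+r)$. Start with $K_0=\R^n$. Let $w^j$ be the centroid of $\mu_\sigma$ restricted to $K_j$, and compute $g^j=g(w^j)$ with two queries. If $g^j=0$, a solution has been found. Otherwise put
\[
K_{j+1}=K_j\cap\{w\mid\ip{g^j}{w-w^j}\leq0\}.
\]
After $m$ cuts, $\mu_\sigma(K_m)\leq0.64^m$. By \eqref{eq:cut}, $K_m\supset z^*+Q$, where
\[
Q=\{q\mid|\ip{g^j}{q}|\leq2s\|g^j\|\ \text{ for }0\leq j<m\}.
\]
Each of these slabs has $\mu_s$-measure greater than $0.95$, so $\mu_s(Q)\geq0.95^m$. Comparing densities gives $\mu_\sigma(Q)\geq(1+r)^{-n/2}\mu_s(Q)$. Since $Q=-Q$, we also have $\mu_\sigma(z^*+Q)\geq\exp(-\kappa^2/(2\sigma^2))\,\mu_\sigma(Q)$. Moreover,
\[
\frac{\kappa^2}{2\sigma^2}=\frac n2\,\frac{r}{1+r}\leq\frac n2\log(1+r).
\]
Together these give $0.64^m\geq0.95^m(1+r)^{-n}$. Hence $m\leq3n\log(1+r)$.

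\medskip
\emph{Lower bound in (i).} Let $m\leq n$ and $l$ be positive integers with $3^l\sqrt m\leq\kappa$. Start with the box $Q=[-3^l,3^l]^m\times[-1,1]^{n-m}$ and with $f=\dist(\cdot,Q)$. Go through the first $m$ coordinates cyclically, one per query. Replace the current side of the box by one of its two outer thirds that misses this coordinate of the next trial point, and apply Lemma~\ref{le:raise}.

After $ml$ queries no trial point is a solution. The solution set is a cube of side $2$ with centre in $\kappa B$, so the problem belongs to $\mathcal A(n,\kappa)$. If $\kappa^2\leq9n$, take $l=1$ and $m=\lfloor\kappa^2/9\rfloor\geq\kappa^2/18$. Otherwise take $m=n$ and
\[
l=\lfloor\log_3(\kappa/\sqrt n)\rfloor\geq\frac{\log(\kappa^2/n)}{4\log3}.
\]
In both cases $ml\geq\frac n{18}\log(1+\kappa^2/n)$.

\medskip
\emph{Upper bound in (ii).} Query $J$ on a maximal $1$-separated subset of $\kappa B$. This set has at most $(1+2\kappa)^n$ points, and it meets every closed unit ball centred in $\kappa B$.

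\medskip
\emph{Lower bound in (ii).} Put $\gamma=3/\kappa\leq1/8$. By scaling, it is enough to use problems whose capture set contains a ball of radius $\gamma$ centred in $3B$. Write $x=(s,t)\in\R^{n-1}\times\R$, and let $D$ be the unit ball of $\R^{n-1}$. For a unit vector $u\in\R^{n-1}$ and $|\tau|\leq\gamma$, put
\[
f_0(x)=2(\|s\|-1)_++(|t|-\gamma)_+,\qquad \ell_{u,\tau}(x)=\ip{u}{s}-1+\gamma\|x-(u,\tau)\| .
\]
Let $\delta=\|P_Ds-u\|$. Then
\[
\ip{u}{s}-1\leq(\|s\|-1)_+-\frac{\delta^2}{2},\qquad
\|x-(u,\tau)\|\leq(\|s\|-1)_++\delta+(|t|-\gamma)_++2\gamma .
\]
Consequently,
\begin{equation}\label{eq:hide}
\ell_{u,\tau}(x)\leq f_0(x)-\frac{\delta^2}{2}+\gamma\delta+2\gamma^2<f_0(x)\qquad\text{if }\delta\geq4\gamma .
\end{equation}

Let $k<(8\gamma)^{-(n-2)}=(\kappa/24)^{n-2}$. Start from $f_0$, whose zero set is $D\times[-\gamma,\gamma]$. Apply Lemma~\ref{le:raise} $k$ times, each time replacing the interval by a suitable outer third. We obtain $f\geq f_0$ with zero set $D\times I_k$, such that $f>0$ at the first $k$ trial points $(s^j,t^j)$.

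A maximal $8\gamma$-separated subset of the unit ball of $\R^{n-2}$ has at least $(8\gamma)^{-(n-2)}$ points. Lift it to a hemisphere of the unit sphere of $\R^{n-1}$; it remains $8\gamma$-separated. Each $P_Ds^j$ is at distance less than $4\gamma$ from at most one lifted point. So some unit vector $u$ satisfies $\|P_Ds^j-u\|\geq4\gamma$ for all $j\leq k$.

Choose $\tau\in I_k$, put $z=(u,\tau)$, and let
\[
f^*=\max\{f,\ \ell_{u,\tau},\ \eta\|\cdot-z\|^2\}.
\]
By \eqref{eq:hide}, for small $\eta>0$ we have $f^*=f$ near the first $k$ trial points. So the algorithm does not terminate on $f^*$ within $k$ queries. The unique minimizer of $f^*$ is $z$, and $\partial f^*(z)\supset\partial\ell_{u,\tau}(z)=(u,0)+\gamma B$. Hence the capture set contains $(2u,\tau)+\gamma B$, as required.
\end{proof}

The hard problems in (ii) can be arbitrarily flat. Our last theorem shows that a known error bound removes the exponential cost when the solution is unique. It applies to every strongly monotone problem whose solution $z$ satisfies $\inte N_S(z)\neq\emptyset$, however degenerate it is. Example~\ref{ex:nash} is such a problem.

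\begin{theorem}\label{th:eb}
Suppose that $\bar S=\{z\}$, and that $\|v\|\geq\mu\|x-z\|$ for all $(x,v)\in\gph A$, where $\mu>0$. Suppose that $c+\gamma B\subset W$ and $\|w^0-c\|\leq D$, where $\gamma,D>0$. Take $\lambda\geq2D/(\mu\gamma)$. Let $x^k=Jw^k$ and $d^k=x^k-J_\lambda x^k$, and as long as $d^k\neq0$ put
\[
w^{k+1}=w^k-\frac{\gamma}{2}\,\frac{d^k}{\|d^k\|}.
\]
Then $x^k=z$ after at most $4D^2/\gamma^2$ updates.
\end{theorem}

\begin{proof}
We have $d^k=0$ if and only if $x^k=z$. The map $J$ is monotone and equals $z$ on $c+\gamma B$, and $I-J_\lambda$ is nonexpansive. Hence
\[
\ip{x^k-z}{w^k-c}\geq\gamma\|x^k-z\|\geq\gamma\|d^k\| .
\]
Since $d^k/\lambda\in A(J_\lambda x^k)$, the error bound gives $\|J_\lambda x^k-z\|\leq\|d^k\|/(\lambda\mu)$. If $\|w^k-c\|\leq D$, it follows that $\ip{d^k}{w^k-c}\geq\frac\gamma2\|d^k\|$. Therefore
\[
\|w^{k+1}-c\|^2\leq\|w^k-c\|^2-\gamma^2/4 .
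\]
Induction on $k$ completes the proof.
\end{proof}

\section{Conclusion}

For monotone equilibrium problems with bounded solution sets, the capture set decides whether the first-order data at the solutions can guarantee finite termination in the model of Definition~\ref{def:alg}. If it has empty interior, no deterministic algorithm terminates on all problems with these data. If it has an interior point, termination is possible, at a worst-case cost that is exponential in the dimension. If some solution is an interior point of it, a simple convergent iteration terminates, and the optimal deterministic cost is known up to absolute constants.

We have not treated non-monotone problems, or unbounded solution sets in Theorem~\ref{th:main}. The exact exponent in Theorem~\ref{th:cost}(ii), which lies between $n-2$ and $n$, also remains open.

\end{document}
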